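# Unrealizable Learning in Binary Tree Networks: Asymptotic Learning Curves and Broken Symmetry between Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree committee machine with Ising weights, $K$ hidden units and $n\to\infty$ inputs per hidden unit learns from $\alpha$ Gaussian examples per weight, labelled by a larger teacher. The energy counts training errors, and the temperature is fixed, zero included. The following results are proved without replicas.

Suppose that the teacher is larger only in its hidden layer, by a fixed factor, and that $\ln K=o(\sqrt n)$. For $\alpha$ between a large constant and a small multiple of $\sqrt K$, the excess generalization error is of order $\alpha^{-2}$. A fraction of order $\alpha^{-2}$ of the hidden units then remains macroscopically wrong. As $K\to\infty$, optimal learning sets in at a sharp threshold of order $\sqrt K$.

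Suppose instead that there is noise in the input layer, that $\alpha\to\infty$ with $\alpha=O(\sqrt n)$, and that $K\gg(\alpha/\ln\alpha)^{2/3}$. Then the excess error is asymptotic to an explicit constant times $(\ln\alpha/\alpha)^{4/3}$.

These results correct two predictions of Sporre: a transition at finite $\alpha$ in the first case, and the exponent $2/3$ in the second. The learning curves follow from theorems for a class of symmetric output functions that includes majority trees of any fixed depth.

## 1. Introduction

The learning curve of a network gives its generalization error $\epsilon_g$ as a function of the number $\alpha$ of examples per weight. Most learning curves of large networks have been obtained by the replica method [2],[3]. With binary weights and a realizable rule, this method predicts a jump to perfect generalization, both for the perceptron [2] and for the tree committee machine [4].

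Sporre [1] made the rule unrealizable by giving the teacher more units than the student, which amounts to adding noise. For the wide tree committee machine, at one step of replica symmetry breaking, he made two main predictions. With noise only in the hidden layer, the best attainable error $\epsilon_{opt}$ is reached at a finite $\alpha$. With noise in the input layer, $\epsilon_g-\epsilon_{opt}$ decays as $(\ln\alpha/\alpha)^{2/3}$. The calculation assumes that all hidden units have the same overlap with the teacher. Replica calculations also exist for continuous weights [5] and for Ising perceptrons with more general noise [6].

For the noisy Ising perceptron, Haussler, Kearns, Seung and Tishby [7] proved upper bounds that agree with the decay $(\ln\alpha/\alpha)^2$ found in [1]. The balance between entropy and noise behind our upper bounds is theirs and Seung's [8]. Rigorous free energy formulas are available for Bayes-optimal learning in committee machines [9] and for the Ising perceptron with random patterns [10]. They concern other problems than the one in [1], for which we know of no earlier two-sided bounds in the multilayer case.

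In this paper both predictions for the committee machine are shown to fail, and the laws that replace them are proved. These laws are governed by the noise sensitivity of the function that combines the hidden units. With hidden noise alone, it is the assumption of equal overlaps that breaks down: the student gives up a few hidden units and uses them to fit the noise.

The student has $N$ weights and receives $P=\alpha N$ independent examples. Its energy $E(w)$ is the number of examples that it misclassifies. The trained student $\hat w$ is drawn with probability proportional to $e^{-\beta E(w)}$. For $\beta=\infty$ it is any minimizer of $E$. "With high probability" (w.h.p.) refers to the joint law of the examples and $\hat w$.

Section 2 states the theorems for a general output function, with hidden noise in (2.1) and input noise in (2.2). Section 3 applies them to the committee machine, locates its transition, and treats deeper trees. Appendix A contains the free energy estimates and appendix B the proofs of the theorems.

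## 2. A Binary Tree Network with Ising Weights

Let $N=Kn$, and let $\xi_1,\dots,\xi_K\in\mathbb R^n$ be independent standard Gaussian vectors. A student $w=(w_1,\dots,w_K)$, with $w_k\in\{\pm1\}^n$, computes
$$\sigma_w=F\big(\operatorname{sgn}(w_1\cdot\xi_1),\dots,\operatorname{sgn}(w_K\cdot\xi_K)\big),$$
where $F:\{\pm1\}^K\to\{\pm1\}$ is fixed. The teacher has weights $v_k\in\{\pm1\}^n$ and hidden states
$$t_k=\operatorname{sgn}\big(\delta\,v_k\cdot\xi_k/\sqrt n+\sqrt{1-\delta^2}\,\eta_k\big),\qquad 0<\delta\le1,$$
with independent standard Gaussians $\eta_k$. Given $\xi$ and $\eta$, the label $\tau=\pm1$ has mean $G(t_1,\dots,t_K)$. Thus $\delta$ describes the input noise and $G$ the hidden noise.

Write $\hat F(S)$ and $\hat G(S)$, for $S\subset\{1,\dots,K\}$, for the Fourier–Walsh coefficients [11]. Put
$$\nu(S)=\hat F(S)^2,\qquad \lambda(S)=\hat F(S)\hat G(S).$$
For $\kappa>0$, the network is called *$\kappa$-admissible* if

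1. $\nu$ and $\lambda$ are invariant under a transitive group of permutations of the hidden units;
2. $\lambda(S)\ge0$ for all $S$;
3. $\sum_k\lambda(\{k\})\ge\kappa$.

Note that $\sum_S\nu(S)=1$ and $\sum_S\lambda(S)\le1$. By Cauchy–Schwarz, $\sum_k\nu(\{k\})\ge\kappa^2$.

Let $\rho_k$ be the fraction of coordinates in which $w_k$ differs from $v_k$, so that their overlap is $R_k=1-2\rho_k$. Define
$$a(x)=\tfrac2\pi\arcsin x,\qquad p(\rho)=\tfrac12\big(1-a(1-2\rho)\big)=\tfrac2\pi\arcsin\sqrt\rho,\qquad p_k=p(\rho_k).$$
A bar denotes the average over $k$. The signs of two standard Gaussians with correlation $x$ have correlation $a(x)$, and different hidden units are independent. Therefore
$$\epsilon_g(w)=\mathbb P(\sigma_w\ne\tau)=\frac12-\frac12\sum_S\lambda(S)\prod_{k\in S}a(\delta R_k),\tag{2.1}$$
$$D(w,w'):=\mathbb P(\sigma_w\ne\sigma_{w'})=\frac12\sum_S\nu(S)\Big(1-\prod_{k\in S}\big(1-2p(r_k)\big)\Big),\tag{2.2}$$
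where $r_k$ is the fraction of coordinates in which $w_k$ and $w'_k$ differ. By (2.1) the best student is $v$. We write $\epsilon_{opt}=\epsilon_g(v)$ and $\Delta(w)=\epsilon_g(w)-\epsilon_{opt}$.

The results are expressed through
$$\Psi(u)=\frac12\sum_S\nu(S)\big(1-e^{-u|S|}\big),\qquad I=\sum_S|S|\,\nu(S),\qquad J=\sum_S|S|\,\lambda(S).\tag{2.3}$$
Here $\Psi(u)$ is the noise sensitivity of $F$: the probability that $F$ changes when each argument is flipped independently with probability $(1-e^{-u})/2$. It is increasing and concave. The number $I=2\Psi'(0)$ is the total influence of $F$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $K$ or $\alpha$.

### 2.1. Noise in the Hidden Layer

Let $\delta=1$ and define
$$\phi(\alpha)=\sup\{u\ge0:\Psi(u)\ge\alpha u\}.\tag{2.1.1}$$
Without noise $J=I$. The hidden noise enters through the assumption that $J$ stays bounded.

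**Theorem 1.** *For each $\kappa>0$ there are $c,C>0$ with the following property. Consider a sequence of $\kappa$-admissible networks with $\delta=1$, $J\le1/\kappa$, $n\to\infty$ and $\ln K=o(\sqrt n)$. Let $\alpha\ge C$ and $C/\alpha\le\beta\le\infty$. Then w.h.p.:*

*(a) $\bar p(\hat w)\le\phi(c\alpha)$ and $\Delta(\hat w)\le C\phi(c\alpha)$. If $\alpha\ge CI$, then $\hat w=v$.*

*(b) If $\alpha\le cI$, then at least $cK\phi(C\alpha)$ hidden units of $\hat w$ have $\rho_k\ge c$, and $\Delta(\hat w)\ge c\,\phi(C\alpha)$.*

The scale (2.1.1) has a simple meaning. Giving up a fraction $u$ of the hidden units costs about $\alpha Nu$ errors on average. It offers $e^{cNu}$ students whose energies fluctuate by $\sqrt{\alpha N\Psi(u)}$, and the best of them gains about $N\sqrt{\alpha u\Psi(u)}$. The trade pays as long as $\Psi(u)\gtrsim\alpha u$.

### 2.2. Noise in the Input Layer

Let $\delta<1$ and $a_0=a(\delta)$, and put
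$$A=\delta\,a'(\delta)\sum_S\lambda(S)\,|S|\,a_0^{|S|-1},\qquad V(\rho)=\tfrac12\Psi\big(\tfrac4\pi\sqrt{2\rho}\big).\tag{2.2.1}$$
Since $V(\rho)/\rho$ is decreasing, there is a unique $\rho_0\in(0,1)$ with
$$\alpha A^2\rho_0=2V(\rho_0)\Lambda,\qquad \Lambda=\ln(1/\rho_0).\tag{2.2.2}$$
Define
$$b=\frac{A\alpha\beta}{\Lambda},\qquad U(x)=\frac{V(x\rho_0)}{V(\rho_0)},\qquad \Phi(x)=-x+\inf_{0<s\le b}\Big(\frac xs+\frac{sU(x)}4\Big).\tag{2.2.3}$$

**Theorem 2.** *Fix $\delta\in(0,1)$ and $\kappa>0$. Consider a sequence of $\kappa$-admissible networks with $\alpha\to\infty$, $n\rho_0\to\infty$ and $\liminf b>1$. Then $\Phi$ eventually has a unique maximizer $x_*$ on $[0,\infty)$, which stays bounded away from $0$ and $\infty$. In probability,*
$$\frac{\bar\rho(\hat w)}{x_*\rho_0}\to1,\qquad \frac{\Delta(\hat w)}{A\,x_*\rho_0}\to1 .$$

There is no restriction on $K$. We have $A\asymp1$ and $c\sqrt\rho\le V(\rho)\le\frac14$ on $[0,1]$. Hence
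$$c(\Lambda/\alpha)^2\le\rho_0\le C\Lambda/\alpha,\qquad \Lambda\asymp\ln\alpha .$$
The hypotheses on $n$ and $b$ therefore hold if $\alpha=O(\sqrt n)$ and $\alpha\beta/\ln\alpha\to\infty$. This includes every fixed temperature. By a diagonal argument the theorem also covers the usual order of limits, in which $n$, $K$ and $\alpha$ tend to infinity in turn.

Suppose that $V(\rho)\sim V_0\rho^r$ for $\rho\asymp\rho_0$, with $0<r\le\frac12$. Maximizing (2.2.3) with $U(x)=x^r$ gives
$$x_*\rho_0\sim\left(\frac{r\,b_1^2}{b_1-1}\cdot\frac{V_0\Lambda}{2A^2\alpha}\right)^{1/(1-r)},\qquad b_1=\min(b,1+r).\tag{2.2.4}$$
To leading order, the error is thus independent of the temperature once $b\ge1+r$. The first factor in the bracket is then $(1+r)^2$.

## 3. The Binary Committee Machine

Let $K\le L$ be odd, and put $\gamma=\sqrt{K/L}$. The student takes the majority of its $K$ hidden units. The teacher takes the majority of $t_1,\dots,t_K$ and of $L-K$ further independent signs, which the student does not see. This is the model of [1], where each hidden unit of the teacher has $n/\delta^2$ inputs.

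Let $h_K=2^{1-K}\binom{K-1}{(K-1)/2}$ be the probability that $K-1$ random signs sum to zero. Then $\sqrt{2/(\pi K)}\le h_K\le1/\sqrt K$ and $h_K\sim\sqrt{2/(\pi K)}$. The Fourier coefficients of a majority vanish for even $|S|$ and have sign $(-1)^{(|S|-1)/2}$ for odd $|S|$ [11, section 5.3]. Since $\hat G(S)$ is a coefficient of the majority of $L$ signs, $\lambda(S)\ge0$. Counting pivotal votes gives
$$\sum_k\lambda(\{k\})=Kh_Kh_L\ge\frac{2\gamma}\pi,\qquad I=Kh_K,\qquad J=Kh_Kh_{L-K+1}\le\frac{\gamma}{\sqrt{1-\gamma^2}}.\tag{3.1}$$
So the machine is $(2\gamma/\pi)$-admissible.

Suppose that $K\to\infty$ and that $\gamma$ converges, and denote the limit by $\gamma$ as well. The central limit theorem gives $\sum_S\lambda(S)y^{|S|}\to a(\gamma y)$ on $[0,1]$. These functions are convex, so their derivatives converge:
$$\sum_S\lambda(S)|S|y^{|S|-1}\to\gamma\,a'(\gamma y),\qquad 0<y<1.\tag{3.2}$$
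If $\gamma<1$, then (3.1) also gives $J\to\gamma a'(\gamma)$.

To find $\Psi$, note that $\sum_S\nu(S)|S|y^{|S|-1}$ is $K$ times the probability that two $y$-correlated strings of $K-1$ signs both sum to zero. Given that the first does, the second does when equally many plus and minus signs are flipped. Fourier inversion gives
$$\Psi'(u)=\frac{Ie^{-u}}\pi\int_0^{\pi/2}\big(1-(1-e^{-2u})\sin^2\vartheta\big)^{(K-1)/2}\,d\vartheta .$$
For $u\le1$ the integral is of order $\min(1,(Ku)^{-1/2})$. As $u\to0$, it tends to $\pi/2$ if $Ku\to0$, and it is asymptotic to $\frac12\sqrt{\pi/(Ku)}$ if $Ku\to\infty$. Integrating,
$$\Psi(u)\asymp\min(\sqrt K\,u,\sqrt u)\quad(u\le1),\qquad
\Psi(u)\sim\begin{cases}Iu/2,&Ku\to0,\\[2pt] \sqrt{2u}/\pi,&u\to0,\ Ku\to\infty.\end{cases}\tag{3.3}$$

### 3.1. Noise in the Hidden Layer

By (3.3), $\phi(\alpha)\le C\alpha^{-2}$ for $\alpha\ge1$, and $\phi(\alpha)\ge c\alpha^{-2}$ for $1\le\alpha\le c\sqrt K$. The fraction of units with $\rho_k\ge\theta$ is at most $\bar p/p(\theta)$. Theorem 1 therefore gives the following.

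**Corollary 3.** *Let $\delta=1$, let $\gamma$ stay in a compact subset of $(0,1)$, and let $n\to\infty$ with $\ln K=o(\sqrt n)$. There are $c,C,\theta>0$ such that, if $C\le\alpha\le c\sqrt K$ and $\beta\ge C/\alpha$, then w.h.p.*
$$c\,\alpha^{-2}\le\epsilon_g(\hat w)-\epsilon_{opt}\le C\alpha^{-2},\qquad c\,\alpha^{-2}\le\frac{\#\{k:\rho_k\ge\theta\}}K\le C\alpha^{-2}.\tag{3.1.1}$$

In the limit $K\to\infty$ there is thus no finite $\alpha$ beyond which learning is optimal, contrary to section 3.3 of [1]. The overlaps are also unequal. Since $\bar p\le C\alpha^{-2}$, most $R_k$ tend to $1$ as $\alpha$ grows, while some remain below $1-2\theta$.

The true transition can be located sharply. Let $X$ be the centred Gaussian process on $\{\pm1\}^n$ with covariance $\frac14a(w\cdot w'/n)$. Let $M_j$ be its expected maximum over a Hamming sphere of radius $j$, and put
$$\Theta_n=\max_{1\le j\le n}\frac{M_j}{\sqrt n\;p(j/n)}.\tag{3.1.2}$$
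This number depends on $n$ alone. It is shown in appendix B.2 that $c\le\Theta_n\le2$ for large $n$.

**Theorem 4.** *Let $\delta=1$, $K\to\infty$ and $\ln K=o(\sqrt n)$, and let $\gamma$ converge to a limit in $(0,1)$. Let $\alpha\to\infty$ and $\alpha\beta\to\infty$. Put*
$$\alpha_c=\Big(\frac\pi2\Big)^{3/2}\,\Theta_n^2\;\frac{1-\gamma^2}{\gamma^2}\,\sqrt K .\tag{3.1.3}$$
*Then $\mathbb P(\hat w=v)\to1$ if $\liminf\alpha/\alpha_c>1$, and $\mathbb P(\hat w=v)\to0$ if $\limsup\alpha/\alpha_c<1$.*

### 3.2. Noise in the Input Layer

For random quantities, $\sim$ means that the ratio tends to one in probability.

**Corollary 5.** *Fix $\delta\in(0,1)$, and let $\gamma$ converge to a limit in $(0,1]$. Let $\alpha\to\infty$, $\alpha=O(\sqrt n)$ and $\alpha\beta/\ln\alpha\to\infty$.*

*(a) If $K\gg(\alpha/\ln\alpha)^{2/3}$, then*
$$\epsilon_g(\hat w)-\epsilon_{opt}\sim\frac2{\pi^2}\Big(\frac{25}{24}\Big)^{4/3}A^{-5/3}\Big(\frac{\ln\alpha}\alpha\Big)^{4/3},\qquad A\to\frac{4\gamma\delta}{\pi^2\sqrt{(1-\delta^2)(1-\gamma^2a_0^2)}}.\tag{3.2.1}$$

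*(b) If $K\ll(\alpha/\ln\alpha)^{2/3}$, in particular if $K$ is fixed, then*
$$\epsilon_g(\hat w)-\epsilon_{opt}\sim\frac{81\,I^2}{8\pi^2A^3}\Big(\frac{\ln(\alpha/\sqrt K)}\alpha\Big)^2 .\tag{3.2.2}$$

*Proof.* (a) For $\rho\asymp(\ln\alpha/\alpha)^{4/3}$ we have $K\sqrt\rho\to\infty$. So (3.3) gives $V(\rho)\sim2^{3/4}\pi^{-3/2}\rho^{1/4}$. By monotonicity the solution of (2.2.2) lies in this range, and $\Lambda\sim\frac43\ln\alpha$. Apply (2.2.4) with $r=\frac14$, and use (3.2) for the limit of $A$.

(b) For $\rho\asymp K(\ln\alpha/\alpha)^2$ we have $K\sqrt\rho\to0$, and so $V(\rho)\sim I\sqrt{2\rho}/\pi$. Again $\rho_0$ lies in this range, and $\Lambda\sim2\ln(\alpha/\sqrt K)$. Apply (2.2.4) with $r=\frac12$. ∎

Equation (3.2.1) replaces the exponent $2/3$ of [1] by $4/3$. The case $K=L=1$ of (3.2.2) is the perceptron, where the exponent agrees with [1] and [7].

### 3.3. Deeper Trees

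Place $d-1$ layers of majority gates above the perceptrons, with odd fan-ins $K_2,\dots,K_d$ counted from the bottom. The student's tree is a subtree of the teacher's, which has odd fan-ins $L_i\ge K_i$.

**Corollary 6.** *Fix $d\ge2$ and put $r=2^{-d}$. Let $\alpha\to\infty$ and $\alpha\beta/\ln\alpha\to\infty$. For each $i$, let $K_i/\alpha^2\to\infty$ and $K_i/L_i\to\gamma_i^2>0$.*

*(a) If $\delta<1$ is fixed and $\alpha=O(\sqrt n)$, then*
$$\Delta(\hat w)\sim\frac{2A}{\pi^2}\left(\frac{(1+r)^2}{2(1-r)A^2}\,\frac{\ln\alpha}\alpha\right)^{1/(1-r)}.$$

*(b) If $\delta=1$, $\gamma_2<1$ and $\ln K=o(\sqrt n)$, then w.h.p. $\Delta(\hat w)\asymp\alpha^{-1/(1-2r)}$.*

*Proof.* Every gate has mean zero. So the coefficient of $S$ in either tree is a product of majority coefficients, one for each gate lying above an element of $S$. Corresponding factors in the two trees have the same sign. The singletons contribute $\prod_iK_ih_{K_i}h_{L_i}\ge c$. Hence the network is admissible, with the automorphisms of the student's tree as the group.

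By (3.3), a layer turns a flip probability $q\to0$ with $K_iq\to\infty$ into $(1+o(1))\frac2\pi\sqrt q$. In the relevant ranges this gives
$$V(\rho)\sim\tfrac12(2/\pi)^{2-2r}(2\rho)^r,\qquad \Psi(u)\asymp u^{2r}.$$
Part (a) now follows from (2.2.4).

For (b), the polynomial $\sum_S\lambda(S)y^{|S|}$ is the composition of the corresponding polynomials of the layers. The bottom one has bounded derivative at $1$ by (3.1), and its value there tends to $a(\gamma_2)<1$. Each of the others is at most $y$, with derivative at most $1/(1-y)$. So $J$ is bounded. Also $I=\prod_iK_ih_{K_i}\gg\alpha$, and both parts of Theorem 1 apply. ∎

## 4. Summary

For admissible tree networks with Ising weights and many inputs per hidden unit, the learning curve at large $\alpha$ has been expressed through the noise sensitivity of the output function.

With input noise the result includes the leading constant. The exponent is $2$ for narrow committees, $4/3$ for wide ones, and $2^d/(2^d-1)$ for wide trees of depth $d$.

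With hidden noise alone, a wide committee has a long phase in which the symmetry between its hidden units is broken and the excess error is of order $\alpha^{-2}$. Optimal learning begins at the threshold (3.1.3), which grows as $\sqrt K$.

We have not determined the constant in the $\alpha^{-2}$ law, nor evaluated $\Theta_n$ or shown that it converges. The spinodal points that [1] finds at small $\alpha$ are outside the scope of these theorems.

## A. Estimates of the Free Energy

**Two elementary inequalities.** For $z_k\in[0,2]$, the identity $1-\prod_k(1-z_k)=\sum_kz_k\prod_{l<k}(1-z_l)$ gives
$$\sum_kz_k-\sum_{l<k}z_lz_k\le1-\prod_k(1-z_k)\le\sum_kz_k .\tag{A.1}$$
The average of $\sum_{k\in S}z_k$ over the orbit of $S$ under a transitive group is $|S|\bar z$. So for invariant weights $m(S)\ge0$ and concave $g$,
$$\sum_Sm(S)\,g\Big(\sum_{k\in S}z_k\Big)\le\sum_Sm(S)\,g(|S|\bar z),\tag{A.2}$$
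with equality for linear $g$.

Apply these to (2.2), first with $g(z)=z$ and then with $g(z)=\min(1,z)\le2(1-e^{-z})$. Since $\frac2\pi\sqrt\rho\le p(\rho)\le\sqrt\rho$, we get
$$D(w,w')\le\frac IK\sum_kp(r_k),\qquad D(w,v)\le4\Psi(\bar p)\le8V(\bar\rho).\tag{A.3}$$
The first bound is an equality if $w$ and $w'$ differ in only one hidden unit.

**Restricted partition functions.** Let $H(w)=E(w)-E(v)$. For a set $\mathcal A$ of students put
$$Z_\beta(\mathcal A)=\sum_{w\in\mathcal A}e^{-\beta H(w)},\qquad W_\beta(\mathcal A)=\frac1\beta\ln Z_\beta(\mathcal A),\qquad W_\infty(\mathcal A)=-\min_{\mathcal A}H .$$
For $\beta'\le\beta\le\infty$,
$$W_{\beta'}(\mathcal A)-\frac{\ln|\mathcal A|}{\beta'}\le W_\beta(\mathcal A)\le W_{\beta'}(\mathcal A).\tag{A.4}$$
If $W_\beta(\mathcal B)\le W_\beta(\mathcal A)-t$ with $t>0$, then, given the examples, $\hat w\in\mathcal B$ has probability at most $e^{-\beta t}$. Taking $\mathcal A=\{v\}$, we see that $\hat w\notin\mathcal B$ w.h.p. whenever $Z_{\beta'}(\mathcal B)\to0$ in probability for some $\beta'\le\beta$.

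The next lemma compares $H$ with a Gaussian process. Its proof adapts the interpolation proof of the Sudakov–Fernique inequality [12] and the interpolation between diluted and Gaussian spin glasses used in [13].

**Lemma 7.** *Let $0<\beta\le1$, and let $\mathcal A$ be a nonempty deterministic set of students. Let $Y$ be a centred Gaussian process on $\mathcal A$, and put*
$$d(w,w')^2=\mathbb E\big(Y(w)-Y(w')\big)^2,\qquad \ell=\mathbb E\ln\sum_{w\in\mathcal A}e^{\beta Y(w)}.$$

*(i) For every $w$, $\ \mathbb Ee^{-\beta H(w)}\le\exp\big(-P\beta\Delta(w)+P\beta^2D(w,v)\big)$.*

*(ii) If $d^2\le e^{-8\beta}PD$ on $\mathcal A^2$, then $\mathbb E\ln Z_\beta(\mathcal A)\ge\ell-P\beta\max_{\mathcal A}\Delta$.*

*(iii) If $d^2\ge e^{8\beta}PD$ on $\mathcal A^2$, then $\mathbb E\ln Z_\beta(\mathcal A)\le\ell-P\beta\min_{\mathcal A}\Delta$.*

*(iv) With $Q=P\beta^2\max_{w\in\mathcal A}D(w,v)$ and an absolute constant $c$,*
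$$\mathbb P\big(|\ln Z_\beta(\mathcal A)-\mathbb E\ln Z_\beta(\mathcal A)|\ge t\big)\le2e^{-ct^2/(Q+t)}.$$

*Proof.* Write $H=\sum_{\mu=1}^Pf_\mu$, where $f_\mu(w)\in\{-1,0,1\}$ is the contribution of example $\mu$. Then
$$f_\mu(v)=0,\qquad \mathbb Ef_\mu(w)=\Delta(w),\qquad \mathbb E\big(f_\mu(w)-f_\mu(w')\big)^2=D(w,w').$$
Part (i) follows from $e^x\le1+x+x^2$ for $|x|\le1$.

For (ii) and (iii), let $\chi_\mu$ be Bernoulli variables of mean $t$. Take the $\chi_\mu$, $Y$ and the examples independent, and put
$$\varphi(t)=\mathbb E\ln\sum_{w\in\mathcal A}\exp\Big(-\beta\sum_\mu\chi_\mu f_\mu(w)+\beta\sqrt{1-t}\,Y(w)\Big).$$
Then $\varphi(0)=\ell$ and $\varphi(1)=\mathbb E\ln Z_\beta(\mathcal A)$. Let $\langle\cdot\rangle$ be the associated Gibbs average over independent copies $w,w'$. Let $\langle\cdot\rangle_\mu$ be the same average with example $\mu$ removed. Differentiating the Bernoulli probabilities and integrating by parts in $Y$,
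$$\varphi'(t)=\sum_\mu\mathbb E\ln\langle e^{-\beta f_\mu}\rangle_\mu-\frac{\beta^2}4\,\mathbb E\langle d^2\rangle .$$

The second derivative of $s\mapsto\ln\langle e^{-sf_\mu}\rangle_\mu$ is half the mean of $(f_\mu(w)-f_\mu(w'))^2$ under the tilted measure. For $0\le s\le\beta$, tilting changes the density of each copy by a factor between $e^{-2\beta}$ and $e^{2\beta}$. Since $f_\mu$ is independent of $\langle\cdot\rangle_\mu$, Taylor's formula shows that $\mathbb E\ln\langle e^{-\beta f_\mu}\rangle_\mu$ lies between the two numbers
$$-\beta\,\mathbb E\langle\Delta\rangle_\mu+\tfrac14\beta^2e^{\pm4\beta}\,\mathbb E\langle D\rangle_\mu .$$
By the same density bound, $\langle D\rangle_\mu$ lies between $e^{-4\beta}\langle D\rangle$ and $e^{4\beta}\langle D\rangle$. Integrating over $t$ proves (ii) and (iii).

For (iv), use the Gibbs averages at $t=1$. Adding example $\mu$ changes $\ln Z_\beta$ by $\ln\langle e^{-\beta f_\mu}\rangle_\mu$. Its modulus is at most $\beta$, and also at most $C\beta\langle|f_\mu|\rangle_\mu$. So the Doob martingale of $\ln Z_\beta$ has increments bounded by $2$, and its conditional variances sum to at most $CQ$. Freedman's inequality [14] bounds the probability in (iv) by $2\exp(-t^2/(2CQ+4t))$. ∎

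## B. Asymptotics

### B.1. Proof of Theorem 1

For $\delta=1$ we have $2\Delta=\sum_S\lambda(S)\big(1-\prod_{k\in S}(1-2p_k)\big)$, and all terms are nonnegative. Keeping only the singletons, or using (A.1) and (A.2), gives
$$\kappa\bar p\le\Delta\le J\bar p .\tag{B.1}$$
By Lemma 7(i) and (A.3), for $0<s\le\alpha$,
$$\mathbb Ee^{-(s/\alpha)H(w)}\le\exp\big(-Ns\kappa\bar p+4Ns^2\Psi(\bar p)/\alpha\big).\tag{B.2}$$
With $\rho=j/n$, the entropy of one unit satisfies
$$\ln\binom nj\le n\rho\ln\frac e\rho\le\Big(\frac\pi2\sqrt\rho\,\ln\frac e\rho\Big)np(\rho)\le2np(\rho).\tag{B.3}$$
Finally, $np(j/n)\ge(\sqrt n+\sqrt j)/\pi$ for $j\ge1$, and $\ln K=o(\sqrt n)$. So for each fixed $t>0$,
$$\Big(1+\sum_{j=1}^ne^{-tnp(j/n)}\Big)^K\to1.\tag{B.4}$$

**Part (a).** Take $s=8/\kappa$. If $\bar p>\phi(\kappa^2\alpha/64)$, the right side of (B.2) is at most $e^{-4N\bar p}$. By (B.3) and (B.4), $\sum_{w\ne v}e^{-4N\bar p}\to0$. Hence w.h.p. $\bar p(\hat w)\le\phi(\kappa^2\alpha/64)$, and (B.1) bounds $\Delta(\hat w)$. Since $\Psi(u)\le Iu/2$, this value of $\phi$ is zero when $\alpha>32I/\kappa^2$.

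**Part (b).** Put $C_1=24^2(4+1/\kappa)^2$ and $\phi=\phi(C_1\alpha)$, so that $\Psi(\phi)=C_1\alpha\phi$. Assume $8\le\alpha\le I/(4C_1)$. Since $|S|\le K$, we have $\Psi(1/K)\ge I/(4K)$. Together with $\Psi\le\frac12$, this gives $1/K\le\phi\le\frac12$.

*Step 1: choice of the units to give up.* Let $B_0$ contain each unit independently with probability $\phi$. For $k\in B_0$ put
$$\omega_k=\sum_{S\ni k}\frac{\nu(S)}{|S\cap B_0|},\qquad \Omega=\sum_{S\ni k}\frac{\nu(S)}{1+\phi|S|}.$$
By transitivity $\Omega$ does not depend on $k$. Since $z/(1+z)\ge\frac12(1-e^{-z})$,
$$\Omega=\frac1K\sum_S\frac{\nu(S)|S|}{1+\phi|S|}\ge\frac{\Psi(\phi)}{K\phi}=\frac{C_1\alpha}K .$$
By Cauchy–Schwarz,
$$\Omega^2\le\omega_k\sum_{S\ni k}\frac{\nu(S)\,|S\cap B_0|}{(1+\phi|S|)^2}.$$
Given $k\in B_0$, the last sum has mean at most $\Omega$. So $\omega_k\ge\Omega/2$ with conditional probability at least $\frac12$. We can therefore fix a realization of $B_0$ and a subset $B$ of it such that $|B|=\lceil\phi K/2\rceil\le\phi K$ and $\omega_k\ge C_1\alpha/(2K)$ for all $k\in B$.

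*Step 2: a set of students with low energy.* Choose $m=\lfloor e^{n/20}\rfloor$ vectors in $\{\pm1\}^n$ with pairwise overlaps in $[-\frac12,\frac12]$. A random choice succeeds with positive probability, by Hoeffding's inequality. Let $\mathcal A$ consist of the students that use one of these vectors in each unit of $B$ and agree with $v$ elsewhere.

Suppose that $w,w'\in\mathcal A$ differ exactly in the units of $B'\subset B$. Since $a(\frac12)=\frac13$, (2.2) gives
$$D(w,w')\ge\frac13\sum_{S\cap B'\ne\emptyset}\nu(S)\ge\frac13\sum_{k\in B'}\omega_k\ge\frac{C_1\alpha|B'|}{6K}.$$
Let $Y(w)=\sum_{k\in B}g_{k,w_k}$, with independent centred Gaussians of variance $C_1\alpha^2n/36$. Then Lemma 7(ii) applies at inverse temperature $1/\alpha$. For large $n$, the expected maximum of $m$ independent standard Gaussians is at least $\sqrt n/4$. Using (B.1) and $\bar p\le|B|/K$,
$$\mathbb E\ln Z_{1/\alpha}(\mathcal A)\ge n|B|\big(\sqrt{C_1}/24-1/\kappa\big)=4n|B| .$$
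In Lemma 7(iv) we have $Q\le4N\Psi(\phi)/\alpha\le8C_1n|B|$. Hence w.h.p. $\ln Z_{1/\alpha}(\mathcal A)\ge3n|B|$. Since $\ln|\mathcal A|\le n|B|$, (A.4) gives
$$W_\beta(\mathcal A)\ge2\alpha n|B|\ge P\phi .\tag{B.5}$$

*Step 3: students with few wrong units do worse.* Put $s=\kappa/(16C_1)$ and $t=s\kappa/4$. By concavity, $\Psi(\bar p)\le C_1\alpha(\phi+\bar p)$. So the right side of (B.2) is at most $\exp(Ns\phi/4-2tN\bar p)$.

By (B.3) there is $\theta=\theta(\kappa)>0$ such that $\ln\binom nj\le tnp(j/n)$ for $j\le\theta n$. Let $\mathcal B$ be the set of students with at most $s\phi K/4$ units having $\rho_k>\theta$. Insert a factor $e^{-n}$ for each such unit, at a total cost of at most $e^{Ns\phi/4}$. This gives
$$\mathbb EZ_{s/\alpha}(\mathcal B)\le e^{Ns\phi/2}\Big(1+\sum_{j=1}^ne^{-tnp(j/n)}+2^ne^{-n}\Big)^K=(1+o(1))\,e^{Ns\phi/2}.$$
Since $N\phi\ge n\to\infty$, Markov's inequality and (A.4) show that w.h.p. $W_\beta(\mathcal B)\le\frac34P\phi$. Comparing with (B.5), $\hat w\notin\mathcal B$ w.h.p. Then (B.1) gives $\Delta(\hat w)\ge\kappa\,p(\theta)\,s\phi/4$. ∎

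### B.2. Proof of Theorem 4

If $w,w'\in\{\pm1\}^n$ differ in a fraction $r$ of the coordinates, then $\mathbb E(X(w)-X(w'))^2=p(r)$. Subtracting the value of $X$ at the centre of the sphere and using (B.3),
$$M_j\le\sqrt{2p(j/n)\ln\tbinom nj}\le2\sqrt n\,p(j/n).$$
So $\Theta_n\le2$. The sphere of radius $\lfloor n/2\rfloor$ contains $e^{cn}$ points at mutual distance at least $n/4$. Sudakov's minoration then gives $\Theta_n\ge c$.

By (3.1), $\alpha_c\sim\Theta_n^2I/J^2$. By Theorem 1 we may assume $cI\le\alpha\le CI$. Fix a small $\varepsilon>0$ and an admissibility constant $\kappa$, so that $J\ge\kappa$. Put $s=4/(\varepsilon\kappa)$ and $\beta'=s/\alpha$. Then $\beta'\to0$, and eventually $\beta'\le\beta$.

**Below the threshold.** Suppose that $\Theta_n\sqrt{I/\alpha}\ge(1+2\varepsilon)J$. Let $j$ attain the maximum in (3.1.2), and write $p=p(j/n)$. Then $np\to\infty$. Let $\mathcal A$ consist of the students with $j$ wrong weights in the first unit and none elsewhere.

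On $\mathcal A$ we have $\Delta=Jp/K$ and $D(w,w')=Ip(r_1)/K$. Lemma 7(ii) with $Y(w)=e^{-4\beta'}\sqrt{\alpha nI}\,X(w_1)$ gives, eventually,
$$\mathbb E\ln Z_{\beta'}(\mathcal A)\ge snp\big(e^{-4\beta'}\Theta_n\sqrt{I/\alpha}-J\big)\ge4np .$$
Here $Q=O(np)$, so w.h.p. $\ln Z_{\beta'}(\mathcal A)\ge3np$. By (B.3) and (A.4), $W_\beta(\mathcal A)\ge np/\beta'$. The conditional probability that $\hat w=v$ is then at most $e^{-np}$.

**Above the threshold.** Suppose that $\Theta_n\sqrt{I/\alpha}\le(1-3\varepsilon)J$. By Theorem 1(a) and (3.3), it remains to exclude the students with $0<\bar p\le C/K$.

For fixed $y<1$, (A.1) and the full permutation symmetry of $\lambda$ give
$$\Delta\ge\frac12\sum_S\lambda(S)y^{|S|}\Big(1-\prod_{k\in S}(1-2p_k)\Big)\ge\bar p\sum_S\lambda(S)|S|y^{|S|}-\bar p^{\,2}\sum_S\lambda(S)|S|^2y^{|S|}.$$
The last sum is bounded. Take $y$ close to $1$, and use (3.2) together with $J\to\gamma a'(\gamma)$. This shows that eventually $\Delta\ge(1-\varepsilon)J\bar p$ for all the remaining students.

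Divide these students into classes $\mathcal C$ according to the vector $(\rho_1,\dots,\rho_K)$. Each class is a product of Hamming spheres, and $\ln|\mathcal C|\le2N\bar p$ by (B.3). Let
$$Y(w)=e^{4\beta'}\sqrt{\alpha nI}\,\sum_kX_k(w_k),$$
with independent copies $X_k$ of $X$. By (A.3), Lemma 7(iii) applies. Since $\ell\le\ln|\mathcal C|+\beta'\,\mathbb E\max_{\mathcal C}Y$, it gives
$$\mathbb E\ln Z_{\beta'}(\mathcal C)\le N\bar p\Big(2+se^{4\beta'}\Theta_n\sqrt{I/\alpha}-s(1-\varepsilon)J\Big)\le-2N\bar p .$$
Here $Q\le s^2NI\bar p/\alpha=O(N\bar p)$. So $Z_{\beta'}(\mathcal C)\le e^{-N\bar p}$, except with probability at most $2e^{-cN\bar p}$. By (B.4), each of these two bounds sums to $o(1)$ over the classes. Hence $\hat w=v$ w.h.p. ∎

### B.3. Proof of Theorem 2

*Step 1: the function $\Phi$.* The function $t\mapsto U(t^2)$ is nonnegative, concave and nondecreasing, and $U(1)=1$. So $U$ is concave and
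$$\min(1,\sqrt x)\le U(x)\le\max(1,\sqrt x).$$
For $x>0$, the infimum in (2.2.3) is attained at $s(x)=\min\big(b,2\sqrt{x/U(x)}\big)$. Put $s(0)=0$. For $b>1$, the function $\Phi$ is concave, positive on $(0,1)$, and at most $\sqrt x$ on $[0,\frac14]$. It tends to $-\infty$ as $x\to\infty$.

Suppose that $\Phi$ were maximal on a whole interval, and let $s$ be optimal at an interior point. The concave function $x/s-x+sU(x)/4$ dominates $\Phi$ and touches it at that point, so it is constant on the interval. Then $U$ is affine there. Since $U(t^2)$ is concave and nondecreasing, $U$ is in fact constant there, and so $s=1<b$. But then $\Phi(x)=-x+\sqrt{xU}$ near that point, which is not constant. Hence the maximizer $x_*$ is unique.

It suffices to prove the theorem along subsequences on which $b$ converges in $(1,\infty]$ and $U$ converges locally uniformly on $(0,\infty)$. The argument above applies to the limit too, and $\Phi$ converges uniformly on bounded sets. Therefore $x_*$ has a positive finite limit. Moreover, for each $\varepsilon>0$, the gap $\Phi(x_*)-\Phi(x)$ is bounded away from zero on $|x-x_*|\ge\varepsilon$.

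*Step 2: light and heavy units.* Put $\theta=\Lambda^{-1/2}$. Call a unit *light* if $\rho_k\le\theta$ and *heavy* otherwise. Let a student have $xN\rho_0$ wrong weights in light units and $yN\rho_0$ in heavy units. We claim that, uniformly in $w$,
$$A\rho_0\big[(1-o(1))x+cy\big]\le\Delta(w)\le A\rho_0(x+y).\tag{B.6}$$

Write $z_k=1-a(\delta R_k)/a_0\in[0,2]$ and $z'=2\delta a'(\delta)/a_0$. Then
$$2\Delta=\sum_S\lambda(S)a_0^{|S|}\Big(1-\prod_{k\in S}(1-z_k)\Big),\qquad c\rho_k\le z_k\le z'\rho_k .$$
The upper bound in (B.6) follows from (A.1) and (A.2).

For the lower bound, replace $z_k$ by $0$ in the heavy units. This increases no term, because $1-z_k>0$ in the light units. It lowers the singleton terms by at least $cy\rho_0$ in total. In the light units $z_k=(1-O(\theta))z'\rho_k$, and (A.1) gives
$$1-\prod_{k\in S}(1-z_k)\ge(1-|S|z'\theta)\sum_{k\in S}z_k$$
after the replacement. Since $\sum_S\lambda(S)|S|^2a_0^{|S|}\le C$ and $A\asymp1$, (A.2) completes the proof of (B.6).

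Introduce the scales
$$\Sigma=N\rho_0\Lambda\to\infty,\qquad E_0=PA\rho_0,\qquad \beta_s=\frac{s\Lambda}{A\alpha}.$$
Then $\beta=\beta_b$, and $\beta_s\to0$ for bounded $s$. By (2.2.2),
$$\beta_sE_0=s\Sigma,\qquad P\beta_s^2\,V(x\rho_0)=\tfrac12s^2\,\Sigma\,U(x).\tag{B.7}$$
Eventually $n\rho_0\ge1$, so that $K\le N\rho_0$.

*Step 3: distant students.* Fix $s$ with $1<s<\lim b$. For $x+y\ge1$, Lemma 7(i), (A.3), (B.6) and (B.7) give
$$\mathbb Ee^{-\beta_sH(w)}\le\exp\Big(\Sigma\big[-(s-o(1))x-cy+4s^2\sqrt{x+y}\,\big]\Big).$$
If $x+y$ exceeds a large enough constant $x_1\ge1$, this is at most $\exp(-\Sigma[1+x+cy/2])$. Summing unit by unit,
$$\sum_we^{-\Sigma(x+cy/2)}\le\Big((1+\rho_0)^n+2^ne^{-c\sqrt\Lambda\,n/2}\Big)^K\le e^{2N\rho_0}=e^{o(\Sigma)}.$$
Hence $\mathbb EZ_{\beta_s}(\{x+y>x_1\})\to0$, and w.h.p. $\hat w$ has $x+y\le x_1$.

*Step 4: upper bound for the other students.* Divide them into classes $\mathcal C$ by fixing $x$, the set of heavy units, and all weights in those units. To count the classes, give each heavy error the weight $e^{-\sqrt\Lambda}$. A heavy unit then has weight at most $e^{-n}$. So the number of classes is at most
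$$(1+x_1N\rho_0)\,e^{x_1N\rho_0\sqrt\Lambda}\,(1+2^ne^{-n})^K=e^{o(\Sigma)}.$$
Also $\ln|\mathcal C|\le\ln\binom N{xN\rho_0}\le(x+o(1))\Sigma$.

Two members of a class have $r_k\le2\theta$ for all $k$, and $\bar r\le2x\rho_0$. For such $r_k$,
$$1-2p(r_k)\ge\exp\big(-(1+o(1))\tfrac4\pi\sqrt{r_k}\big).$$
By (A.2) and the concavity of $\Psi$ and of the square root, $D\le(2+o(1))V(x\rho_0)$ on $\mathcal C^2$.

Apply Lemma 7(iii) with independent variables $Y(w)$ of variance $(1+o(1))PV(x\rho_0)$, and bound $\ell$ by Jensen's inequality. Uniformly over the classes and over bounded $s$,
$$\mathbb E\ln Z_{\beta_s}(\mathcal C)\le\Sigma\big[x+\tfrac14s^2U(x)-sx-csy+o(1)\big].$$

Fix $\varepsilon\in(0,1)$, and for each class take $s=\max(\varepsilon,s(x))$. Then $s\le\min(b,2\sqrt{x_1})$. In Lemma 7(iv) we have $Q=O(\Sigma)$. So a deviation of $\varepsilon^2\Sigma$ has probability exponentially small in $\Sigma$, and w.h.p. it occurs in no class. Divide by $\beta_s$ and use (A.4). Since $\varepsilon$ is arbitrary, w.h.p.
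$$W_\beta(\mathcal C)\le E_0\big[\Phi(x)-cy+o(1)\big]\quad\text{for all classes }\mathcal C.\tag{B.8}$$

*Step 5: lower bound.* Put $j=\lceil x_*n\rho_0\rceil$ and $m=\lfloor n/j\rfloor$. Then $j/n\sim x_*\rho_0$ and $\ln m\sim\Lambda$. In each unit mark $j$ disjoint blocks of $m$ coordinates. Let $\mathcal A$ consist of the students with exactly one wrong weight in each block and none outside the blocks.

Let $w,w'\in\mathcal A$ differ in a fraction $z_k$ of the blocks of unit $k$, so that $r_k=2z_kj/n$. With $u=\frac4\pi\sqrt{2j/n}$,
$$0\le1-2p(r_k)\le e^{-u\sqrt{z_k}}\le e^{-uz_k}.$$
By the concavity of $1-e^{-z}$ and the equality case of (A.2),
$$D(w,w')\ge\frac12\sum_{S\ne\emptyset}\nu(S)\,\frac{\sum_{k\in S}z_k}{|S|}\,\big(1-e^{-u|S|}\big)=2\bar z\,V(j/n).$$

Attach to each coordinate an independent centred Gaussian of variance $e^{-8\beta_s}PV(j/n)/(Kj)$. Let $Y(w)$ be their sum over the wrong weights of $w$. Then Lemma 7(ii) applies, and $\ell$ is a sum of $Kj$ identical terms, one for each block.

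Each block is a random energy model. For independent standard Gaussians $g_i$, its free energy is [15]
$$\frac1{\ln m}\,\mathbb E\ln\sum_{i=1}^me^{t\sqrt{\ln m}\,g_i}\to\inf_{0<h\le1}\Big(\frac1h+\frac{ht^2}2\Big).$$
By monotonicity the convergence is uniform for bounded $t\ge0$. In our case (B.7) gives $t^2\sim s^2U(x_*)/(2x_*)$, and $Kj\ln m\sim x_*\Sigma$. Use (B.6) for $\max_{\mathcal A}\Delta$, and Lemma 7(iv) with $Q=O(\Sigma)$. For bounded $s$ with $1\le s\le b$ we obtain, w.h.p.,
$$W_{\beta_s}(\mathcal A)\ge E_0\Big[-x_*+\inf_{0<s'\le s}\Big(\frac{x_*}{s'}+\frac{s'U(x_*)}4\Big)-o(1)\Big]\ge E_0\big[\Phi(x_*)-o(1)\big].$$
If $b$ is bounded, take $s=b$. Otherwise use (A.4), which loses $(x_*+o(1))E_0/s$, and let $s$ be arbitrarily large. In both cases, w.h.p.,
$$W_\beta(\mathcal A)\ge E_0\big[\Phi(x_*)-o(1)\big].\tag{B.9}$$

*Step 6: conclusion.* Let $\mathcal B$ be the union of the classes with $|x-x_*|\ge\varepsilon$ or $y\ge\varepsilon$. Taking the union adds only $o(\Sigma)/\beta=o(E_0)$ to the largest of the bounds (B.8). By Step 1 and (B.9), there is $c_\varepsilon>0$ such that w.h.p.
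$$W_\beta(\mathcal B)\le W_\beta(\mathcal A)-c_\varepsilon E_0 .$$
Since $\beta E_0\ge\Sigma\to\infty$, it follows that $\hat w\notin\mathcal B$ w.h.p. Thus $x-x_*\to0$ and $y\to0$ in probability for the trained student. The theorem follows from $\bar\rho=(x+y)\rho_0$ and (B.6). ∎
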